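# Blind Source Separation—The Price of Equivariance

Claude

*Autonomous unpublished manuscript*

***Abstract*— The statistical theory of blind source separation is built on equivariant estimators, whose error does not depend on the mixing matrix. We show that they can be beaten at all mixing matrices at once, and that the loss can be almost total. We consider $m$ identically distributed sources, $m$ sensors, and $n$ samples, and obtain four results.**

1) **Let $n\le m$ and $n/m\to\alpha>0$, for a source law with all moments. The mean correlation between the sources and the outputs of any equivariant estimator tends to zero. No estimator of any kind can guarantee more than $\alpha$ for all mixing matrices.**
2) **For sufficiently sparse symmetric sources, a nonequivariant estimator attains $\alpha$, within any given tolerance, for every invertible mixing matrix. For a randomly oriented matrix it attains nearly one, whatever $\alpha>0$. It uses exhaustive search and needs the activity rate, but only mild bounds on the amplitude law.**
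3) **The gap between nearly zero and nearly one persists for some smooth source densities and some $\alpha>1$.**
4) **For fixed $m\ge3$, symmetric sources, and large $n$, an explicit correction lowers the interference of any equivariant estimator that satisfies a moment condition and a nondegeneracy condition. The gain is of order $n^{-2}$, uniformly in the mixing matrix.**

***Index Terms*— Blind source separation, dictionary learning, equivariance, minimax estimation, Stein phenomenon.**

## I. Introduction

EQUIVARIANCE has organized the theory of blind source separation since the introduction of the relative and natural gradients [2], [3]. Amari and Cardoso [1] used it to transport the estimation problem from an arbitrary mixing matrix to the identity. There they described the estimating functions and found the Fisher efficient ones. Efficient procedures were later constructed in [4], [5]. Fisher efficiency, however, is a first-order property in a fixed dimension. It does not tell us whether the best separator is an equivariant one.

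We observe

$$X=AS,\tag{1.1}$$

where $A$ is an unknown invertible $m\times m$ matrix and the rows of the $m\times n$ matrix $S$ are the source signals. An estimating equation $\sum_tF(\boldsymbol y(t))=0$, with $\boldsymbol y=W\boldsymbol x$, involves only the outputs. Its solutions therefore depend on $X$ only through its row space. When $n\le m$, that space is normally all of $\mathbb R^n$ and carries no information.

This may look like a limit of the problem itself, since every matrix $S'$ of rank $n$ then explains $X$ exactly, with a suitable $A'$. We show that it is a limit of equivariance. The mixing matrix is fixed before the sources are drawn, and no fixed matrix can hide them all. We measure performance by the mean correlation between each source and its matched output. Let $m\to\infty$ with $n\le m$ and $n/m\to\alpha>0$, and then let the activity rate of the sources tend to zero. For the sparse laws of Section IV, the best attainable values are:

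| Estimator | Mixing matrix | Mean correlation |
|---|---|---|
| equivariant | any | $0$ |
| unrestricted | least favorable | $\alpha$ |
| unrestricted | randomly oriented | $1$ |

In particular, $m$ samples suffice to recover $m$ sufficiently sparse sources almost perfectly, with no assumption on $A$ beyond invertibility (Theorems 1 and 3). Theorem 4 carries the gap to $n>m$. Theorem 2 shows that a smaller gap remains in the large-sample setting of [1], without sparsity.

The closest earlier idea is Stein's. The general linear group is not amenable, so the Hunt–Stein theorem does not apply to it [6]. James and Stein [7] improved the best equivariant estimator of a Gaussian covariance by keeping only triangular equivariance, and Theorem 2 adapts their device. Chen and Cherapanamjeri [8] found a cost of affine equivariance in robust mean estimation.

In source separation, Auddy and Yuan [9] showed that the sample complexity of estimating $A$ is linear in $m$. For sparse sources and arbitrary invertible $A$, Spielman, Wang, and Wright [10] search the row space of $X$ for sparse vectors. A variant recovers $A$ and $S$ exactly from $O(m\log m)$ samples in a suitable sparsity range [11]. Phase transitions for random dictionaries are predicted in [12]. We know of no earlier guarantee of source recovery that holds for every invertible $A$ when $n\le m$.

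## II. Blind Source Separation as a Minimax Problem

The entries of $S$ are independent, with a common law $r$ of mean zero and variance one. An estimator is a possibly randomized map $X\mapsto\hat S$. It is *equivariant* if $\hat S(BX)$ and $\hat S(X)$ have the same law, up to the order and scale of the rows, for every invertible $B$. This holds for $\hat S=\hat WX$ whenever $\hat W(BX)=\hat W(X)B^{-1}$.

Let $s_j$ and $\hat s_i$ denote the rows, written as vectors in $\mathbb R^n$. The mean correlation is

$$\mathrm{MC}=\max_\pi\frac1m\sum_{j=1}^m\frac{|\hat s_{\pi(j)}^Ts_j|}{\|\hat s_{\pi(j)}\|\,\|s_j\|},\tag{2.1}$$

where $\pi$ runs over permutations and $0/0=0$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

*Theorem 1:* Let $r$ have moments of all orders. Let $m\to\infty$ with $n\le m$ and $n/m\to\alpha\in(0,1]$.

1) Every equivariant estimator satisfies $\sup_AE_A[\mathrm{MC}]\to0$.
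2) Every estimator, even one that knows $r$, satisfies $\limsup\,\inf_AE_A[\mathrm{MC}]\le\alpha$.

*Proof:* If a unit vector $x$ is independent of $s_j$, Rosenthal's inequality gives $E[(x^Ts_j)^6]=O(1)$. Hence $\Pr\{|x^Ts_j|>a\sqrt n\}=O(n^{-3})$ for each $a>0$. Also, $\|s_j\|^2/n\to1$ in probability, uniformly in $j$. By a union bound, sources that are independent of $\hat S$ have vanishing correlation with all its rows.

Let $S_1$ consist of the first $n$ rows of $S$, and $S_2$ of the others. A square matrix with iid entries from a fixed nondegenerate law is invertible with probability tending to one [13]. This applies to $S_1$.

Any two $m\times n$ matrices of rank $n$ differ by an invertible left factor. Outside an event of vanishing probability, an equivariant estimator therefore behaves like one that ignores the data. This proves 1).

For 2), let $G$ be an independent standard Gaussian matrix, and put

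$$A=\begin{bmatrix}I&0\\G&\varepsilon I\end{bmatrix},\qquad X=\begin{bmatrix}S_1\\GS_1+\varepsilon S_2\end{bmatrix}.$$

Given $S$ with $S_1$ invertible, $GS_1$ is a nondegenerate Gaussian matrix. As $\varepsilon\to0$, the conditional law of $X$ thus converges in total variation to one that does not involve $S_2$. Choose $\varepsilon$ small enough for each $m$. The last $m-n$ sources then contribute $o(1)$ to $E[\mathrm{MC}]$, and the others contribute at most $n/m$. Some value of $G$ does no better than this average. ∎

## III. Improving an Equivariant Estimator

In this section $m$ is fixed and $r$ is symmetric. The estimator $\hat W$ satisfies $\hat W(BX)=\hat W(X)B^{-1}$ up to a signed permutation of its rows. For $T=\hat WA$, the total share of interference in the outputs is

$$\mathcal L(T)=\sum_i\left(1-\frac{\max_jT_{ij}^2}{\sum_jT_{ij}^2}\right).$$

Order and sign the rows so that $\Delta=T-I$ has the least Frobenius norm. We assume

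$$E[\min(1,\|\Delta\|_F)^5]=O(n^{-5/2}),\qquad \frac n2E[\min\{1,(\Delta_{12}+\Delta_{21})^2\}]\to\beta>0.\tag{3.1}$$

The first condition holds, for example, for a consistent estimator whose error is locally a smooth function of finitely many sample averages having all moments.

Let $\Pi_k(A)$ be the orthogonal projector onto the span of the first $k$ rows of $A$, and let $\Gamma(A)=\sum_{k=1}^{m-1}\Pi_k(A)$. The corrected estimator is

$$\hat W_\lambda=\Big\{I+\frac\lambda n\,\Gamma(\hat W^{-1})\Big\}\hat W.\tag{3.2}$$

It requires one Gram–Schmidt orthogonalization. A singular $\hat W$ is left unchanged.

*Theorem 2:* Under (3.1), uniformly over all invertible $A$,

$$E[\mathcal L(\hat W_\lambda A)]-E[\mathcal L(\hat WA)]\le\frac{m^3-m}{12n^2}\Big\{\lambda^2-4\lambda\beta\,\frac{m-2}m\Big\}+o(n^{-2})\tag{3.3}$$

for each $\lambda>0$. If $m\ge3$ and $0<\lambda<4\beta(m-2)/m$, then for all large $n$ the estimator $\hat W_\lambda$ is better than $\hat W$ at every $A$, by a uniform margin.

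*Proof:* The correction commutes with signed permutations of the rows, so we may take $T=I+\Delta$. Since $\mathcal L\le m$, the event $\|\Delta\|_F>1/4$ contributes $O(n^{-5/2})$. All expectations below are restricted to its complement, where $\mathcal L$ is smooth. For a signed permutation $R$, the matrices $RS$ and $S$ have the same law. By equivariance, so do $R\Delta R^T$ and $\Delta$.

Write $\Gamma=\Gamma(A)$, $\hat\Gamma=\Gamma(AT^{-1})$, and $H=\nabla\mathcal L(T)T^T$. A superscript $\circ$ denotes the off-diagonal part. Since $\mathcal L(I+\Delta)=\|\Delta^\circ\|_F^2+O(\|\Delta\|^3)$, we have $H=2\Delta^\circ+O(\|\Delta\|^2)$. For $\Pi=\Pi_k(A)$ and $\Pi^\perp=I-\Pi$,

$$\Pi_k(AT^{-1})-\Pi=-\Pi\Delta\Pi^\perp-\Pi^\perp\Delta^T\Pi+O(\|\Delta\|^2).\tag{3.4}$$

The remainder is uniform in $A$, because the left side depends on $A$ only through $\Pi$, which ranges over a compact set. Taylor's formula now gives

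$$\mathcal L(\hat W_\lambda A)-\mathcal L(T)=\frac\lambda n\langle H,\hat\Gamma\rangle+\frac{\lambda^2}{n^2}\|\Gamma^\circ\|_F^2+O(n^{-2}\|\Delta\|+n^{-3}).\tag{3.5}$$

The diagonal of $H$ vanishes because $\mathcal L$ ignores row scales. Its other entries have mean zero by sign symmetry. Thus $E\langle H,\hat\Gamma\rangle=E\langle H,\hat\Gamma-\Gamma\rangle$.

For $a\ne b$, symmetry also shows that $E[(\Delta_{ab}+\Delta_{ba})\Delta_{cd}]$ equals $(\beta+o(1))/n$ if $\{c,d\}=\{a,b\}$, and is zero otherwise. By (3.4), the contribution of $\Pi_k$ to $E\langle H,\hat\Gamma\rangle$ is

$$-\frac{2\beta}n\sum_{a\ne b}(\Pi_{aa}\Pi^\perp_{bb}-\Pi_{ab}^2)+o(n^{-1})=-\frac{2\beta}n\{k(m-k)-2\|\Pi^\circ\|_F^2\}+o(n^{-1}).$$

Here $\|\Pi^\circ\|_F^2=k-\sum_a\Pi_{aa}^2\le k(m-k)/m$, and $\sum_kk(m-k)=(m^3-m)/6$. The eigenvalues of $\Gamma$ are $0,\dots,m-1$, so

$$\|\Gamma^\circ\|_F^2\le\|\Gamma-\tfrac{m-1}2I\|_F^2=(m^3-m)/12.$$

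Substitution in (3.5) gives (3.3). ∎

Suppose that $\hat W$ whitens the sample. Then $\Delta+\Delta^T=I-SS^T/n$ to first order, so $\beta=1/2$. The choice $\lambda=(m-2)/m$ then needs no knowledge of $r$.

For a Fisher efficient estimator, the scores of [1] give the information matrix $\left[\begin{smallmatrix}J&1\\1&J\end{smallmatrix}\right]$ for $(\Delta_{12},\Delta_{21})$, where $J=\int r'^2/r$. Hence $\beta=1/(J+1)$. Such an estimator is also dominated whenever it satisfies the moment condition in (3.1).

## IV. The Row Space of a Subset of the Sensors

The correction (3.2) treats the sensors unequally. For $n\le m$ we go further and keep only $k<n$ of them. Their row space is a proper subspace of $\mathbb R^n$. This section determines its position relative to all sufficiently spread sparse vectors at once.

### A. Sparse Sources

Fix $\kappa\ge1$. We consider sources of the form

$$s=\sqrt{1-\sigma^2}\,\frac{\chi\,\xi}{\sqrt p}+\sigma\zeta,\tag{4.1}$$

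where $\chi$, $\xi$, and $\zeta$ are independent. The variable $\chi$ is Bernoulli with activity rate $p$, and $\zeta$ is standard Gaussian. The amplitude $\xi$ is symmetric, has moments of all orders, and satisfies

$$E[\xi^2]=1,\qquad E[\xi^4]\le\kappa,\qquad\Pr\{|\xi|\le a\}\le\kappa a\quad(a>0).\tag{4.2}$$

With $\sigma=0$ and $\kappa=3$, this includes ternary and Bernoulli–Gaussian sources.

Let $n/m\to\alpha\in(0,1]$, fix $\gamma\in(0,1)$, and put $k=\lfloor\gamma n\rfloor$. Write $\Pi=\Pi_k(A)=Q^TQ$, where $Q$ has $k$ orthonormal rows. The first $k$ rows of $X$ span the row space of $QS$. Let $P$ be the orthogonal projector onto that space, and define the observable matrix

$$M=\frac{P-\gamma I}{1-\gamma}=I-\frac{I-P}{1-\gamma}.\tag{4.3}$$

Below, $C$ denotes constants that depend only on $\alpha,\gamma,\kappa$. The symbol $o(1)$ refers to $m\to\infty$ with the source law and all other parameters fixed. "With high probability" means with probability tending to one along every deterministic sequence of mixing matrices. This is the same as uniformly in $A$.

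We use the standard inequalities of Bennett, Burkholder, and Rosenthal, and the sub-Gaussian and subexponential norms $\psi_2$ and $\psi_1$ of [14]. We also use two facts about random matrices. If $\sqrt nZ'$ is $m\times n$ with iid entries from a fixed centered law of variance $v$ and finite fourth moment, then, in probability,

$$\|Z'\|\to\sqrt v\,(1+\alpha^{-1/2}),\qquad s_{\min}(QZ')\to\sqrt v\,(1-\sqrt\gamma).\tag{4.4}$$

Here $s_{\min}$ is the least of the $k$ singular values. The first limit is from [15]. The second is the exact separation theorem of [16], applied to the population covariance $\Pi$.

### B. Sparse Test Vectors

Let $Z$ be the matrix with entries $\chi_{jt}\xi_{jt}/\sqrt{pn}$. Its rows are $z_j$, their supports are $\Omega_j$, and $\bar z_j=z_j/\|z_j\|$. Put $w=\lfloor(1+p)pn\rfloor$ and

$$\mathcal U=\{u\in\mathbb R^n:\ |\mathrm{supp}\,u|\le w,\ \|u\|\le1,\ \|u\|_4^4\le6\kappa/(pn)\}.$$

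For $\tau\in(0,1)$, define $\rho(u)\in\mathbb R^m$ by

$$\rho_j(u)=\mathrm{sign}(z_j^Tu)\,(|z_j^Tu|-\tau)_+ .$$

This vector records the appreciable correlations of $u$ with the sources. It is a 1-Lipschitz function of $Zu$.

*Lemma 1:* Fix $a,\tau>0$, and let $p$ be small enough in terms of $\tau$ and $\kappa$. The following hold with high probability, uniformly in the indices.

1) $\|Z\|\le C$, and all entries of $ZZ^T-I$ are $o(1)$.
2) $|\Omega_j|=(1+o(1))pn$, $\bar z_j\in\mathcal U$, and $|\Omega_i\cap\Omega_j|\le2p^2n$ for $i\ne j$. At most $2\kappa apn$ nonzero entries of $z_j$ have modulus below $a/\sqrt{pn}$.
3) For every $u\in\mathcal U$, the vector $\rho(u)$ has at most $L=C\tau^{-4/3}$ nonzero entries, and $\|\rho(u)\|_1\le C\tau^{-1/3}$.

*Proof:* The norm bound follows from (4.4). The other claims in 1) and 2) concern polynomially many averages of $n$ iid variables having all moments. They follow from Rosenthal's inequality and a union bound. The same argument gives, for all index sets $\mathcal J$ with $|\mathcal J|\le1/p$ and all signs,

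$$\Big\|\sum_{j\in\mathcal J}\pm z_j\Big\|_4^4\le\frac{5\kappa|\mathcal J|}{pn},$$

because the mean of the left side is at most $|\mathcal J|(\kappa+3p|\mathcal J|)/(pn)$. Since $\|u\|_{4/3}\le w^{1/4}$, Hölder's inequality yields

$$\sum_{j\in\mathcal J}|z_j^Tu|\le C|\mathcal J|^{1/4}.$$

If every term exceeds $\tau$, then $|\mathcal J|\le L$. This proves 3) once $1/p\ge L+1$. ∎

### C. A Regularized Projector

For $\varepsilon\in(0,1)$, put $Y=QZ$ and

$$G=(YY^T+\varepsilon I)^{-1},\qquad N=I-Y^TGY=(I+Y^TY/\varepsilon)^{-1},$$

$$\theta=E[\mathrm{tr}\,G]/n,\qquad h=1/(1+\theta).$$

The next lemma is a standard leave-one-out calculation (compare [17]).

*Lemma 2:* We have $|h-(1-\gamma)|\le C\varepsilon+o(1)$. With high probability, $\mathrm{tr}\,G/n=\theta+o(1)$ and all entries of $\Pi^\perp(ZNZ^T-hI)\Pi^\perp$ are $o(1)$.

*Proof:* Let $y_t$ be the columns of $Y$, and let $G_t$ be $G$ with $y_t$ removed. Then $E[y_ty_t^T]=I/n$, and $c^Ty_t$ is $O(n^{-1/2})$ in every $L^q$, uniformly over unit vectors $c$.

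Removing a column changes $\mathrm{tr}\,G$ by at most $1/\varepsilon$, so $\mathrm{Var}(\mathrm{tr}\,G)=O(n)$. The conditional variance of $y_t^TG_ty_t$ given $G_t$ is $O(\|G_t\|_F^2/n^2)$. Hence $y_t^TG_ty_t=\theta+O(n^{-1/2})$ in $L^2$. Now

$$1-\varepsilon c^TGc=\sum_t\frac{(c^TG_ty_t)(y_t^Tc)}{1+y_t^TG_ty_t},\qquad|c^T(G-G_t)c|\le(c^TG_ty_t)^2.$$

Taking expectations gives $E[c^TGc]=1/(\varepsilon+h)+o(1)$. Burkholder's inequality gives $c^TGc-E[c^TGc]=O(n^{-1/2})$ in $L^8$. Summing the means over a basis gives $1-h=\gamma h/(\varepsilon+h)+o(1)$, which implies the bound on $h$.

Let $b$ be a unit vector with $\Pi b=0$, and append $b^T$ to $Q$. By interlacing, this changes $\theta$ by $O(1/n)$. By the Schur complement formula, the last diagonal entry of the enlarged $G$ is $1/(\varepsilon+b^TZNZ^Tb)$. Therefore $b^TZNZ^Tb$ deviates from $h$ by a fixed amount with probability $O(n^{-4})$. Apply this to the normalizations of the $O(m^2)$ nonzero vectors $\Pi^\perp(e_i\pm e_j)$, and polarize. ∎

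### D. A Uniform Approximation

*Lemma 3:* For each $\delta>0$ there are $\sigma_0,\tau_0>0$ with the following property. For each $\tau\le\tau_0$ there is $p_0>0$ such that, if $p\le p_0$ and $\sigma\le\sigma_0$, then with high probability

$$|u^TMv-\rho(u)^T\Pi\rho(v)|\le\delta\qquad\text{for all }u,v\in\mathcal U.\tag{4.5}$$

The thresholds depend on the amplitude law only through $\kappa$.

A direct union bound cannot prove this. The test vectors have as much entropy as a source, and some of them do coincide with sources. We first subtract the few sources that correlate with $u$. The remainder has tails light enough for a union bound.

*Proof:* We choose $\varepsilon$ small in terms of $\delta$, then $\tau$, and then $p$. Put $\sigma_0=\varepsilon^2$, $\Lambda=\varepsilon^{-2}$, and $D=pn\log(1/p)$.

*Step 1: Reduction to bounded entries.* Clip $\xi$ at $\pm\Lambda$ and rescale it to variance one. By (4.2) and (4.4), the new $Z$ is within $C\varepsilon^2$ in operator norm of both the old $Z$ and $S/\sqrt n$. This changes $\rho(u)$ by at most $C\varepsilon^2$.

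By (4.4), $I-P$ is within $C\varepsilon$ of the matrix $N$ formed from $S/\sqrt n$. It is therefore within $C\varepsilon$ of the matrix $N$ formed from the new $Z$. We use this $Z$ for the rest of the proof. Its entries are bounded by $2\Lambda/\sqrt{pn}$, and Lemmas 1 and 2 apply to it with larger constants.

Deleting the entries of $u\in\mathcal U$ that exceed $\Lambda/\sqrt{pn}$ in modulus moves $u$ by at most $C/\Lambda$. The resulting vectors contain an $\varepsilon$-net $\mathcal N$ of size at most $\binom nw(3/\varepsilon)^w\le e^{2D}$. By (4.3) and Lemma 2, it suffices to show

$$|u^TNv-h\{u^Tv-\rho(u)^T\Pi\rho(v)\}|\le C\sqrt\varepsilon\qquad(u,v\in\mathcal N).\tag{4.6}$$

*Step 2: Conditioning.* Fix $u,v\in\mathcal N$ and an index set $\mathcal J$ with $|\mathcal J|\le2L$. Condition on the rows in $\mathcal J$. This determines

$$x=u-\sum_{j\in\mathcal J}\rho_j(u)z_j,\qquad\Omega=\mathrm{supp}\,u\cup\mathrm{supp}\,v\cup\bigcup_{j\in\mathcal J}\Omega_j.$$

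We will eventually take $\mathcal J=\mathrm{supp}\,\rho(u)\cup\mathrm{supp}\,\rho(v)$. By Lemma 1, we therefore need only consider realizations with

$$\|x\|\le C,\qquad\|x\|_\infty\le C\Lambda\tau^{-1/3}/\sqrt{pn},\qquad|\Omega|\le(2L+2)w.$$

Condition also on the columns outside $\Omega$. This determines

$$H=Q^T(Y_{\Omega^c}Y_{\Omega^c}^T+\varepsilon I)^{-1}Q,\qquad\|H\|\le1/\varepsilon,$$

where the subscript selects columns. The entries $Z_{it}$ with $i\notin\mathcal J$ and $t\in\Omega$ are still iid. The Woodbury identity gives

$$N_{\Omega\Omega}=(I+K)^{-1},\qquad K=Z_\Omega^THZ_\Omega.\tag{4.7}$$

Fix $y$ in a $1/2$-net of the unit sphere of $\mathbb R^\Omega$, and put $V=Zy$. Let $U_i=(Zx)_i$ if $i\notin\mathcal J$ and $|(Zx)_i|\le2\tau$. Let $U_i=0$ otherwise.

*Step 3: Tails.* For $i\notin\mathcal J$, the variable $(Zx)_i$ is a sum of independent symmetric terms. With $b=C\Lambda^2\tau^{-1/3}$, the terms are bounded by $b/(pn)$ and the total variance is at most $b/n$. Bennett's inequality gives

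$$\Pr\{|(Zx)_i|>a\}\le2\exp\Big\{-\frac{apn}{2b}\log\Big(1+\frac ap\Big)\Big\}.$$

The function $\log(1+a/p)/a$ decreases in $a$. For $a\le2\tau$ and $p\le\tau^2$, the bound is thus at most $2\exp\{-a^2D/(8b\tau)\}$. A single entry of $Z$ satisfies $\Pr\{|Z_{it}|>a\}\le\exp\{-a^2D/(4\Lambda^2)\}$, since it is bounded and is nonzero with probability $p$. Consequently, for $i\notin\mathcal J$,

$$\|U_i\|_{\psi_2}^2\le C\Lambda^2\tau^{2/3}/D,\qquad\|V_i\|_{\psi_2}^2\le C\Lambda^2/D.\tag{4.8}$$

For large $n$, Rosenthal's inequality also gives

$$\|U_i\|_{L^8}^2\le C/n,\qquad\|V_i\|_{L^4}^2\le C/(n\sqrt p).\tag{4.9}$$

*Step 4: Concentration of $V^THU$.* Put $\lambda=10D/\varepsilon$. We treat the off-diagonal part by decoupling [14]. For a uniformly random set $\mathcal I\subset\{1,\dots,m\}$, let

$$F_{\mathcal I}=1\{\|V_{\mathcal I^c}\|\le C\}\sum_{i\in\mathcal I,\ l\notin\mathcal I}V_lH_{li}U_i,\qquad F=4E_{\mathcal I}[F_{\mathcal I}].$$

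When $\|Z\|\le C$, the variable $F$ equals $\sum_{l\ne i}V_lH_{li}U_i$. Given the rows outside $\mathcal I$, the variable $F_{\mathcal I}$ is a linear form in the independent symmetric $U_i$, with coefficients of norm at most $C/\varepsilon$. Jensen's inequality and (4.8) give, for small $\tau$,

$$E[e^{\pm\lambda F}]\le\exp(C\Lambda^2\tau^{2/3}D/\varepsilon^4)\le e^D.$$

For the diagonal part $F'=\sum_iH_{ii}U_iV_i$, (4.8) gives $\lambda\|H_{ii}U_iV_i\|_{\psi_1}\le1/4$ for small $\tau$. We use $e^a\le1+a+a^2e^{|a|}$, Hölder's inequality, and (4.9). For small $p$, they give

$$\log E[e^{\pm\lambda(F'-EF')}]\le\frac{Cm\lambda^2}{\varepsilon^2n^2\sqrt p}\le\frac{CD\sqrt p\log(1/p)}{\varepsilon^4}\le D.$$

Hence $|F|\le\varepsilon$ and $|F'-EF'|\le\varepsilon$, except with conditional probability $4e^{-9D}$. The number of choices of $(u,v,\mathcal J,y)$ is at most $e^{4D}m^{2L+1}5^{(2L+2)w}\le e^{6D}$, for small $p$ and large $m$. Both bounds therefore hold for all choices, with high probability.

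The truncation in $U_i$ acts with exponentially small probability, so $EF'=(\mathrm{tr}\,H/n)\,x^Ty+o(1)$. Moreover, $|\mathrm{tr}\,H-\mathrm{tr}\,G|\le|\Omega|/\varepsilon\le\varepsilon n$ for small $p$. By Lemma 2,

$$|V^THU-\theta x^Ty|\le C\varepsilon.\tag{4.10}$$

*Step 5: Conclusion.* Write $\rho=\rho(u)$ and $\rho'=\rho(v)$, and take $\mathcal J$ to be the union of their supports. Then

$$Zx=(Zu-\rho)-(ZZ^T-I)\rho$$

has all entries bounded by $\tau+o(1)$. Thus $U$ and $Zx$ differ only on $\mathcal J$, and $\|Zx-U\|\le2\tau\sqrt{2L}\le C\tau^{1/3}$. For small $\tau$, (4.10) over the net gives $\|Kx-\theta x\|\le C\varepsilon$. Since $K$ is positive semidefinite, (4.7) yields

$$\|(Nx-hx)_\Omega\|\le C\varepsilon.$$

The same holds for $x'=v-Z^T\rho'$. The vectors $v$ and $Z^T\rho$ are supported in $\Omega$, so

$$\begin{aligned}u^TNv&=x^TNv+\rho^TZNx'+\rho^TZNZ^T\rho'\\&=h(u^Tv-\rho^TZZ^T\rho')+\rho^TZNZ^T\rho'+O(\varepsilon).\end{aligned}$$

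By Lemma 1, $\rho^TZZ^T\rho'=\rho^T\rho'+o(1)$. Since $\|YNY^T\|\le\varepsilon$, replacing $\rho,\rho'$ by $\Pi^\perp\rho,\Pi^\perp\rho'$ changes $\rho^TZNZ^T\rho'$ by at most $C\sqrt\varepsilon$. After this replacement, Lemma 2 and the bound on the supports give the value $h\rho^T\Pi^\perp\rho'+o(1)$. This proves (4.6). ∎

## V. A Nearly Minimax Separator

### A. The Estimator

Given $p,\kappa,\gamma$ and a tolerance $\delta$, compute $M$ from the first $k$ sensors. Then proceed in two stages.

1) Choose $u_1,\dots,u_m\in\mathcal U$ to maximize $\sum_iu_i^TMu_i$, subject to $|\mathrm{supp}\,u_i\cap\mathrm{supp}\,u_l|\le2p^2n$ for $i\ne l$.
2) Let $\hat s_i$ be the vector $v$ of least norm such that $|x^T(v-Mu_i)|\le2\delta$ for all $x\in\mathcal U$.

The first stage is a joint form of sparse principal component analysis by exhaustive search (compare [18]). It may split the sources incorrectly when the retained sensors see several of them along the same direction. The second stage reassembles such pieces. Neither stage uses $\sigma$ or the amplitude law.

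### B. Performance for Every Mixing Matrix

Put $\ell_j=\Pi_{jj}$, so that $0\le\ell_j\le1$ and $\sum_j\ell_j=k$. The number $\sqrt{\ell_j}$ is the largest population correlation between source $j$ and a linear combination of the first $k$ sensors. An observer who knows $A$ can attain it. The next theorem shows that the blind estimator does nearly as well on average.

*Theorem 3:* Fix $\kappa\ge1$, $\alpha\in(0,1]$, and $\eta\in(0,1)$, and put $\gamma=1-\eta/2$. There are $\delta,p_0,\sigma_0>0$ with the following property. Let the sources follow (4.1) and (4.2) with $p\le p_0$ and $\sigma\le\sigma_0$, and let $m\to\infty$ with $n/m\to\alpha$.

1) With probability tending to one, uniformly over all invertible $A$,

$$\mathrm{MC}\ge\frac1m\sum_j\sqrt{\ell_j}-\frac\eta4\ge\alpha-\eta.\tag{5.1}$$

2) Along any sequence of mixing matrices for which all entries of $\Pi-(k/m)I$ tend uniformly to zero, $\mathrm{MC}\ge1-\eta$ with probability tending to one.

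*Proof:* We take $\tau$ and $\sigma$ small in terms of $\delta$, and then $p$ small. We work on the events of Lemmas 1 and 3, with $a=\delta^{1/3}$. By (4.4), $\|s_j/\sqrt n-z_j\|\le C\sigma$ for all $j$. We may therefore replace $s_j$ by $z_j$ in (2.1), at a cost of at most $\delta$. Put

$$\rho_{ij}=\rho_j(u_i),\qquad g_i=\Pi\rho(u_i),$$

and let $g_{ij}$ be the entries of $g_i$. Note that $\|g_i\|\le C$.

*Step 1: The first stage.* The family $(\bar z_j)$ is feasible, and $\rho(\bar z_j)=(1-\tau+o(1))e_j$. Applying (4.5) to this family and to the maximizer gives

$$\sum_i\|g_i\|^2\ge k-5\delta m.\tag{5.2}$$

*Step 2: The second stage.* Let $g_i^*$ retain the entries of $g_i$ that exceed $\sqrt\tau$ in modulus. It has at most $C/\tau$ nonzero entries, and $\|g_i^*\|_1\le C/\sqrt\tau$. For $x\in\mathcal U$,

$$|x^TZ^Tg_i^*-\rho(x)^Tg_i|\le\tau\|g_i^*\|_1+\sqrt\tau\,\|\rho(x)\|_1\le C\tau^{1/6}\le\delta.$$

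By (4.5), $Z^Tg_i^*$ is feasible in the second stage. Hence

$$\|\hat s_i\|\le\|g_i^*\|+o(1)\le\|g_i\|+\delta.\tag{5.3}$$

The constraint at $x=\bar z_j$, together with (4.5), gives $|\hat s_i^T\bar z_j|\ge|g_{ij}|-4\delta$. The absolute correlation of $\hat s_i$ with $z_j$ is thus at least

$$c_{ij}=\frac{(|g_{ij}|-4\delta)_+}{\|g_i\|+\delta}.$$

Since $g_{ij}=g_i^T\Pi e_j$, we have $c_{ij}\le\sqrt{\ell_j}$.

*Step 3: The overlap graph.* Join output $i$ to source $j$ when $\rho_{ij}\ne0$. Each output has at most $L$ neighbors. Hölder's inequality and the support constraint give $|u_i^Tu_l|\le C\sqrt p$ for $i\ne l$. Any $d$ neighbors of a source therefore satisfy

$$\tau d\le(1+o(1))\,(d+Cd^2\sqrt p)^{1/2}.$$

For small $p$, this forces $d\le3/\tau^2$. All degrees are thus bounded by a number $L'$ that does not depend on $p$.

For an edge $(i,j)$, start with $\mathrm{supp}\,u_i\cap\Omega_j$. Remove the points that lie in $\mathrm{supp}\,u_l$ for another neighbor $l$ of $j$, or in $\Omega_l$ for another neighbor $l$ of $i$. Call the remaining set $O_{ij}$, and let $O_{ij}$ be empty for nonedges. These sets are disjoint for fixed $i$, and also for fixed $j$. Put

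$$a_{ij}=\sum_{t\in O_{ij}}u_{it}^2,\qquad b_{ij}=\sum_{t\in O_{ij}}\bar z_{jt}^2,\qquad o_{ij}=|O_{ij}|/w.$$

Then $\sum_ja_{ij}\le1$ and $\sum_ib_{ij}\le1$. All row and column sums of $(o_{ij})$ are at most one.

At most $4L'p^2n$ points were removed for each edge. By Hölder's inequality, they contribute at most $C\sqrt{L'p}\le\tau/2$ to $|u_i^T\bar z_j|$. The definition of $\rho$ subtracts $\tau$, so

$$|\rho_{ij}|\le\sqrt{a_{ij}b_{ij}}.\tag{5.4}$$

*Step 4: Matching.* We have $|g_{ij}|\le c_{ij}\|g_i\|+5\delta$ and $\sum_{i,j}\sqrt{a_{ij}b_{ij}}\le m$. By (5.4),

$$\sum_i\|g_i\|^2=\sum_{i,j}\rho_{ij}g_{ij}\le\frac12\sum_i\|g_i\|^2+\frac12\sum_{i,j}b_{ij}c_{ij}^2+5\delta m.$$

With (5.2), this gives $\sum_{i,j}b_{ij}c_{ij}^2\ge k-15\delta m$.

Define $f_{jt}=c_{ij}$ for $t\in O_{ij}$, and $f_{jt}=0$ for the other $t\in\Omega_j$. Since $0\le f_{jt}\le\sqrt{\ell_j}$,

$$\sum_j\sum_{t\in\Omega_j}\bar z_{jt}^2(\sqrt{\ell_j}-f_{jt})^2\le\sum_j\sum_{t\in\Omega_j}\bar z_{jt}^2(\ell_j-f_{jt}^2)\le15\delta m.$$

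By Lemma 1, $\bar z_{jt}^2\ge a^2/(2pn)$ at all but $2\kappa apn$ points of each $\Omega_j$. Therefore

$$\frac1w\sum_j\sum_{t\in\Omega_j}(\sqrt{\ell_j}-f_{jt})^2\le C(\delta/a^2+a)m\le C\delta^{1/3}m.$$

The Cauchy–Schwarz inequality and $|\Omega_j|/w\ge1-2p$ now give

$$\sum_{i,j}o_{ij}c_{ij}\ge\sum_j\sqrt{\ell_j}-C\delta^{1/6}m.\tag{5.5}$$

The matrix $(o_{ij})$ is dominated entrywise by a doubly stochastic matrix. By Birkhoff's theorem, the latter is an average of permutation matrices. Hence some $\pi$ makes $\sum_jc_{\pi(j)j}$ at least the right side of (5.5). For small $\delta$, this proves the first inequality in (5.1). The second follows from $\sum_j\sqrt{\ell_j}\ge k$.

*Step 5: Part 2).* Put $\ell=\gamma\alpha$, so that $\Pi=\ell I+o(1)$ entrywise. Since $\rho(u_i)$ has at most $L$ nonzero entries,

$$g_{ij}=\ell\rho_{ij}+o(1),\qquad\|g_i\|^2=\ell\|\rho(u_i)\|^2+o(1).$$

Thus $g_i^*$ is supported in $\mathrm{supp}\,\rho(u_i)$, and $\|g_i^*\|\le\sqrt\ell\,\|g_i\|+o(1)$. The bound (5.3) improves to $\|\hat s_i\|\le\sqrt\ell\,(\|g_i\|+\delta)$. Every correlation is then at least $c_{ij}/\sqrt\ell$, and (5.5) gives $\mathrm{MC}\ge1-C\delta^{1/6}$. ∎

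For $n\le m$ and $\sigma=0$, Theorems 1 and 3 determine the minimax value in the sparse limit:

$$\lim_{p\to0}\ \lim_{m\to\infty}\ \sup_{\hat S}\ \inf_A\ E_A[\mathrm{MC}]=\alpha.\tag{5.6}$$

The inner limit may be read as either an upper or a lower limit. If the supremum is restricted to equivariant estimators, the value is zero.

Part 2) covers $A=A_0O$, where $A_0$ is any invertible matrix and $O$ is an independent uniformly distributed orthogonal matrix. Indeed, $\Pi$ is then a uniformly random projector. Concentration on the sphere shows that all entries of $\Pi-(k/m)I$ tend uniformly to zero in probability.

### C. More Samples than Sources

For $n>m$ the row space of $X$ is a proper subspace, and estimating equations do depend on the data. The gap nevertheless survives, even for a smooth source density with finite Fisher information.

*Theorem 4:* For each $\eta\in(0,1)$ there are a symmetric mixture $r$ of three Gaussian densities and a number $\alpha_0>1$ with the following property. Let $n/m\to\alpha\in(1,\alpha_0)$. With probability tending to one, uniformly in $A$, some estimator achieves $\mathrm{MC}\ge1-\eta$, while any given equivariant estimator has $\mathrm{MC}\le\eta$.

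*Proof:* Take $\xi=\pm1$. Take $p$ and $\sigma>0$ as in Theorem 3, for sample ratio one and tolerance $\eta/2$. Decrease $\sigma$ so that replacing $s_j$ by $z_j$ changes $\mathrm{MC}$ by at most $\eta/4$ with high probability.

Apply the estimator of Theorem 3 to the first $m$ samples, and pad its outputs with zeros. The correlations are multiplied by $\alpha^{-1/2}+o(1)$. This proves the first claim for $\alpha$ near one.

An equivariant estimator depends only on the row space $\mathcal V$ of $S$. Let $d=n-m$, with $2\le d\le m$. We claim that, given $Z$, the density of $\mathcal V$ relative to the uniform law is at most

$$\{8e/(p\sigma^2)\}^{md/2}.\tag{5.7}$$

Given $Z$, the matrix $S$ is Gaussian with independent entries of variance $\sigma^2$. Its mean has Frobenius norm at most $\sqrt{mn/p}$. Rotations of $\mathbb R^n$ preserve this description, so it suffices to bound the density at $\mathbb R^m\times\{0\}$.

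Split the columns as $S=[S'\ S'']$, with $S'$ square, and use the coordinate $S'^{-1}S''$ for $\mathcal V$. Its density at zero is $E|\det S'|^d$ times the density of $S''$ at zero. The second factor is at most $(2\pi\sigma^2)^{-md/2}$. For the first, we have $|\det S'|\le(\|S'\|_F^2/m)^{m/2}$, and the $L^{md}$ norm of $\|S'\|_F$ is at most

$$\sqrt{mn/p}+\sqrt{m^2+md}\le2\sqrt{mn/p}.$$

Thus $E|\det S'|^d\le(4n/p)^{md/2}$.

The uniform law arises from a standard Gaussian matrix. In that case the second factor is $(2\pi)^{-md/2}$, and the first is at least $(m!)^{d/2}\ge(m/e)^{md/2}$. Taking the ratio proves (5.7).

If $\mathcal V$ were uniform and independent of $Z$, then $\hat S$ would be independent of $Z$. Normalize its nonzero rows. Hoeffding's inequality and a union bound over signed permutations would give

$$\Pr\Big\{\max_\pi\sum_j|\hat s_{\pi(j)}^Tz_j|>\eta m/2\Big\}\le2^mm!\,\exp(-\eta^2pmn/8).$$

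The true probability is larger by at most the factor (5.7). The product tends to zero when $\alpha-1$ is small enough. Since $\|z_j\|\to1$ uniformly, the second claim follows. ∎

## VI. Conclusions

A guarantee that holds for every mixing matrix does not require equivariance, and insisting on equivariance can weaken it. With a fixed number $m\ge3$ of identically distributed symmetric sources, the correction (3.2) gives a uniform second-order gain under (3.1). With as many sufficiently sparse sources as samples, the difference is between no separation and nearly perfect separation. For fewer samples, (5.6) gives the exact minimax value in the sparse limit.

The results have three limits. The estimator of Section V takes exponential time and uses the activity rate. It recovers the observed source signals, and we make no claim that it estimates $A$. Finally, we have not determined the minimax value for a fixed source law, nor the best constant in (3.3).
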